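# The Sample Complexity of Top-k Weight Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

A top-k weight query asks for the total frequency of the $k$ most frequent items in a data set. Cohen, Grossaug and Kaplan gave estimators that answer it from a random sample, and suggested that it takes fewer samples than finding an approximate top-k set. We determine how far their estimators can be improved in the worst case.

Suppose that the top-k weight is at least $f$, where $f\le 1/2$, that the allowed relative error $\epsilon$ is below a small absolute constant, and that the confidence is $0.9$. We show that the weight and the set require, respectively,

$$\Theta\left(\frac{k\ln^2(1/f)}{f\epsilon^2\ln(k/f)}\right)\qquad\text{and}\qquad\Theta\left(\frac{k\ln(1/f)}{f\epsilon^2}\right)$$

samples. The estimators of Cohen et al. need the second number of samples just to bring their worst-case relative bias below $\epsilon$. We also give the tight dependence on the confidence. When $\epsilon,f\to0$ with $f=k^{-o(1)}$, we show that the leading constant for the weight is $1/\pi^2$.

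## 1 Introduction

A network operator may want to know what share of the traffic is due to the $k$ busiest addresses or ports, while holding only a random sample of the records. The share of a set of items named in advance is a proportion. If it is at least $f$, then $O(f^{-1}\epsilon^{-2}\ln(1/\delta))$ samples estimate it with relative error $\epsilon$ and confidence $1-\delta$. The share $W$ of the $k$ heaviest items is harder to estimate, because the items that lead in the sample owe part of their lead to chance.

Cohen, Grossaug and Kaplan [CGK08] developed Naive, CUB and cross-validation confidence bounds that account for this bias. They distinguished estimating $W$ from finding $k$ items of weight close to $W$, and suggested that the first task needs fewer samples. Their asymptotic analysis covers $k=1$. We ask how many samples the best possible method needs for each task.

**Overview of our contributions.** Let $m_{\rm wt}$ and $m_{\rm set}$ be the numbers of samples needed for the two tasks when $W\ge f$ (see Section 2.1). Throughout the paper

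$$k\ge1,\qquad 0<f\le\tfrac12,\qquad 0<\delta\le\tfrac1{10},\qquad 0<\epsilon\le\epsilon_0,$$

where $\epsilon_0$ is a sufficiently small absolute constant. We write

$$L=\ln(1/f),\qquad D=\ln(1/\delta),\qquad \Lambda=\ln(1+k/D).$$

Our main result is proved in Sections 4 and 5.

**Theorem 1.** *(a) With absolute implied constants,*

$$m_{\rm wt}=\Theta\left(\frac1{f\epsilon^2}\left(\frac{kL^2}{L+\Lambda}+D\right)\right).$$

*(b) If $\epsilon\to0$, $f\to0$ and $\Lambda/L\to\infty$, then*

$$m_{\rm wt}=(1+o(1))\,\frac{kL^2}{\pi^2f\epsilon^2\Lambda}.$$

Two further results, proved by standard methods in Section 3, provide the comparison with [CGK08].

**Theorem 2.** *We have $m_{\rm set}=\Theta\big((kL+D)/(f\epsilon^2)\big)$, and the sampled top-k set attains this bound.*

**Theorem 3.** *There is an absolute constant $c>0$ such that, with at most $ckL/(f\epsilon^2)$ samples, each of the following estimators has absolute bias at least $\epsilon W$ on some distribution with $W\ge f$:*

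- *the sampled top-k weight;*
- *the split-sample, r-fold and leave-out estimators of [CGK08];*
- *the average of the sampled top-k weight and one of these cross-validation estimators.*

Since $D\Lambda\le k$, Theorems 1 and 2 give

$$m_{\rm set}/m_{\rm wt}=\Theta(1+\Lambda/L).$$

At fixed confidence, the weight is therefore easier than the set by an unbounded factor exactly when $\ln k/\ln(1/f)\to\infty$. By Theorem 3, the bias of the estimators in [CGK08] does not reflect this saving.

**Relation to previous work.** For $k=1$, the upper bound $O((L+D)/(f\epsilon^2))$ appears in [CGK08]. This case is min-entropy estimation, whose sample complexity was settled by Adibi and Krysta [AK26] and Wang [Wan26a].

For constant $f$, a saving of a factor $\log k$ is familiar. Valiant and Valiant [VV11] and Han, Jiao and Weissman [HJW18] estimate the sorted weights of $n$ items to constant accuracy from $O(n/\log n)$ samples. Applying the $\ell_1$ guarantee of [HJW18] to $k/f$ items with additive error $\epsilon f$, however, costs a factor $f^{-3}$ up to logarithms, where Theorem 1 has $f^{-1}$. Support size testing [FH25, Wan26b] is the problem of distinguishing $W=1$ from $W\le1-\epsilon$. We know of no earlier tight bound in $k$ and $f$ jointly, and of no earlier determination of the leading constant.

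The closest rate we know is that of Carpentier and Verzelen [CV19] for testing the sparsity of a Gaussian mean vector. It also has a squared logarithm divided by a logarithm, is attained by Fourier-type statistics, and is determined up to constant factors.

Several of our tools are borrowed. Estimating a smooth approximation without bias, and proving optimality with two product priors, is the scheme of [LNS99, CL11, JVHW15, WY16]. The combination of duality and complex analysis follows Polyanskiy and Wu [PW19]. Formula (1) below is the variational formula of Rockafellar and Uryasev [RU00]. The integral in Lemma 7 is the classical one for Coulomb wave functions [DLMF]. Our contribution is to reduce the top-k weight problem to a one-sided extremal problem for entire functions, and to solve that problem sharply enough for the two bounds to meet.

## 2 Preliminaries

Let $I$ be a finite set of at least $k$ items, with weights $w(i)\ge0$ that sum to 1. For $T\subset I$, let $w(T)$ be its total weight. The top-k weight is $W=\overline W_k(I)=\max_{|T|=k}w(T)$.

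Samples are drawn independently according to $w$. We write $X_i$ for the number of samples of item $i$, and $w(S,T)$ for the fraction of the sample $S$ that lies in $T$. A *sampled top-k set* is a set of $k$ items of $I$ that maximizes $w(S,T)$. The maximum $\hat f$ is the *sampled top-k weight*.

We write $x_+=\max(x,0)$ and $x_-=(-x)_+$. The letters $c,C$ denote positive absolute constants, and $c_\beta,C_\beta$ denote positive constants that depend only on $\beta$. They may change between occurrences.

### 2.1 Problem definition

An algorithm may be randomized. It knows $k,f,\epsilon,\delta$, but has no bound on $|I|$. It must succeed with probability at least $1-\delta$ on every distribution with $W\ge f$.

- In the *weight problem*, success means returning a number in $[(1-\epsilon)W,(1+\epsilon)W]$.
- In the *set problem*, success means returning a set $T$ with $|T|\le k$ and $w(T)\ge(1-\epsilon)W$.

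The least sufficient sample sizes are $m_{\rm wt}=m_{\rm wt}(k,f,\epsilon,\delta)$ and $m_{\rm set}$.

### 2.2 Poisson sampling

Let $p_\lambda(x)=e^{-\lambda}\lambda^x/x!$. If the number of samples $N$ is Poisson with mean $s$, then the $X_i$ are independent Poisson variables with means $\lambda_i=sw(i)$. We use the tail bounds

$$\Pr\{N>s+\sqrt{2sx}+x\}\le e^{-x},\qquad \Pr\{N<s-\sqrt{2sx}\}\le e^{-x}.$$

In particular, an algorithm that fails with probability $\delta/2$ under Poisson sampling gives one that fails with probability at most $\delta$ on a fixed sample of size $s+O(\sqrt{sD}+D)$.

### 2.3 Standard inequalities

For a sample of fixed size, the counts are *negatively associated* [JP83]. Thus for nonnegative functions of disjoint groups of counts, all nondecreasing or all nonincreasing, the expectation of the product is at most the product of the expectations.

The Hellinger distance is defined by $\mathrm{Hel}^2(P,P')=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$. Its square is at most twice the total variation distance, and $1-\mathrm{Hel}^2/2$ is multiplicative over product distributions. The two error probabilities of any test between $P$ and $P'$ sum to at least $\frac12(1-\mathrm{Hel}^2(P,P')/2)^2$, and also to at least $\frac12e^{-\mathrm{KL}(P\|P')}$ [Tsy09, Chapter 2]. We write $\mathrm{kl}(x\|y)$ for the divergence between coins with biases $x$ and $y$.

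## 3 Basic bounds

In this section the sample has a fixed size $s$.

### 3.1 The sampled top-k set

**Lemma 4.** *If $W\ge f$ and $s\ge80(kL+D)/(f\epsilon^2)$, then with probability at least $1-\delta$, every set $T$ of at most $k$ items satisfies $|w(S,T)-w(T)|\le\epsilon W$.*

*Proof.* Put $\lambda_i=sw(i)$, $\lambda=sW/k$, $t=\epsilon/4$ and $u=\epsilon\lambda/2$. Then $tu=2t^2\lambda$ and $kt^2\lambda\ge5(kL+D)$. Let $Y_i=\pm(X_i-\lambda_i)$, with the same sign for all $i$. The binomial moment generating function gives $Ee^{tY_i}\le e^{t^2\lambda_i}$. For $|T|\le k$,

$$\sum_{i\in T}Y_i\le ku+\sum_{i\in I}(Y_i-u)_+ .$$

At most $k$ items have $\lambda_i>\lambda$, and their means sum to at most $k\lambda$. For these items we use $Ee^{t(Y_i-u)_+}\le2e^{t^2\lambda_i}$.

For the other items, note that $tu\ge2$ and that $e^z\le2(e^z-1-z)$ for $z\ge2$. Hence

$$Ee^{t(Y_i-u)_+}\le1+2e^{-tu}E(e^{tY_i}-1-tY_i)\le1+2\frac{\lambda_i}{\lambda}e^{-t^2\lambda}.$$

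The last terms sum to at most $2(k/f)e^{-t^2\lambda}\le2k$. Negative association and Markov's inequality give

$$\Pr\Big\{\sum_i(Y_i-u)_+>ku\Big\}\le\exp(3k-kt^2\lambda)\le\delta/2 .$$

Since $2ku=\epsilon sW$, a union bound over the two signs completes the proof. □

On this event, $\hat f$ is within $\epsilon W$ of $W$, and the sampled top-k set has weight at least $(1-2\epsilon)W$.

### 3.2 Planted distributions

Let $q=\lfloor1/f\rfloor\ge2$, and divide $kq$ items into $k$ groups of size $q$. Every distribution on these items has $W\ge f$. Put $\gamma=100\epsilon\le1$. For a choice $v$ of one *planted* item in each group, let $I_v$ have weights proportional to $1+\gamma$ on the planted items and to 1 on the others.

Its top-k weight is $W=(1+\gamma)/(q+\gamma)$. A set of at most $k$ items, fewer than $0.9k$ of them planted, has weight less than $(1-5\epsilon)W$. The $\chi^2$ divergence of $I_v$ from the uniform distribution is at most $\gamma^2/q$, and so is the KL divergence.

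**Lemma 5.** *Both $m_{\rm wt}$ and $m_{\rm set}$ are $\Omega(D/(f\epsilon^2))$.*

*Proof.* The top-k weight of $I_v$ is at least $1+\gamma/3$ times that of the uniform distribution, so a weight algorithm distinguishes the two. A set algorithm distinguishes $I_v$ from $I_{v'}$ when $v$ and $v'$ are disjoint, and the divergence between these is $\gamma\ln(1+\gamma)/(q+\gamma)\le\gamma^2/q$. In both cases Section 2.3 gives $2\delta\ge\frac12e^{-s\gamma^2/q}$. □

**Lemma 6.** *If $s\le ckL/(f\epsilon^2)$, then for every algorithm returning a set $T$ of at most $k$ items there is a $v$ such that, under $I_v$, we have $\Pr\{w(T)<(1-5\epsilon)W\}\ge1/5$.*

*Proof.* Choose $v$ uniformly, and let $A$ be the event that $T$ contains at least $0.9k$ planted items. For a fixed $T$, the number of planted items in it is a sum of $k$ independent indicators with total mean at most $k/q$. So if $T$ were independent of $v$, the Chernoff–Hoeffding bound would limit the probability of $A$ to

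$$e^{-k\,\mathrm{kl}(0.9\|1/q)}\le q^{-0.4k}<0.76 .$$

The mutual information between $v$ and the sample is at most $s\gamma^2/q$. If $\Pr\{A\}>0.8$, data processing gives

$$s\gamma^2/q\ge\mathrm{kl}(0.8\,\|\,q^{-0.4k})\ge ck\ln q.$$

This is impossible when the constant in the statement is small enough. □

Lemmas 4, 5 and 6 prove Theorem 2.

### 3.3 The bias of the known estimators

*Proof of Theorem 3.* The expectation of a cross-validation estimator is the expected true weight of the top-k set of its learning sample. By Lemma 6, this is at most $(1-\epsilon)W$ for some $I_v$.

For the other estimators, take the uniform distribution on the $kq$ items. All $k$-sets have the same weight, so cross-validation is unbiased. It remains to show that $E\hat f\ge(1+2\epsilon)W$.

The top-k weight is convex, and an empirical distribution is the average of its leave-one-out versions. Hence $E\hat f$ is nonincreasing in $s$. It suffices to treat $s=kq\lambda$, where $\lambda=\lceil(3+\frac19\ln q)/t^2\rceil$ and $t=C\epsilon\le1/2$.

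For $t,p\le1/2$ and $t^2ps\ge3$, a binomial variable with parameters $s,p$ is at least $(1+t)ps$ with probability at least $e^{-9t^2ps}$ [KY15]. Thus each count reaches $(1+t)\lambda$ with probability at least $e^{-30}/q$.

Consider the counts $X_1,\dots,X_q$ of one group. The integer $\lambda$ is a median of $X_1$. By negative association, with probability at least an absolute constant $c$, we have both $X_1\le\lambda$ and $\max_{j\ge2}X_j\ge(1+t)\lambda$. Therefore $E(\max_jX_j-X_1)\ge ct\lambda$. Summing over the groups gives $E\hat f\ge(1+ct)W$, and we take $C=2/c$. □

The proportion upper bound that all the methods of [CGK08] compute is at least $\hat f$. On this example its expectation is therefore also at least $(1+2\epsilon)W$.

## 4 Estimating the weight with a smoothed threshold

We use Poisson sampling and number the items so that $\lambda_1\ge\lambda_2\ge\cdots$. For $\tau\ge0$,

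$$H(\tau):=k\tau+\sum_i(\lambda_i-\tau)_+\ \ge\ sW,\qquad\text{with equality at }\tau=\lambda_k. \tag{1}$$

We average $H$ over a random threshold, so that the average has an unbiased estimator. The two directions of threshold error have different costs. Overshooting is paid for by $k$ items, while undershooting can be paid for by $k/f$ items. We therefore want a smooth threshold that undershoots with probability about $f$ and overshoots as little as possible.

Fix $\beta\in(0,1/10]$ for this section and the next.

### 4.1 A threshold that rarely undershoots

**Lemma 7.** *There is a constant $K_\beta\ge2$ with the following property. Let $\omega>0$ and*

$$d=\frac{\frac2\pi(1+\beta)L+K_\beta}{\omega}.$$

*Then there is a real random variable $\xi$ with $E\xi^2\le d^2$ and $E\xi_-^2\le\beta^2fd^2$, whose distribution function extends to an entire function $\Psi$ satisfying $|\Psi(z)|\le e^{\omega|\mathrm{Im}\,z|}$.*

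*Proof.* By scaling we may assume $\omega=2$. Let $v(t)$ be a constant multiple of $(1-t^2)^\kappa$ with norm 1 in $L^2[-1,1]$, where $\kappa\ge2$ is an integer. The norm of $v/(1-t^2)$ tends to 1 as $\kappa\to\infty$. Fix $\kappa$ so that this norm is at most $1+\beta/2$. For $\eta>0$, define

$$\varphi(t)=v(t)\left(\frac{1-t}{1+t}\right)^{i\eta},\qquad F(z)=\frac1{\sqrt{2\pi}}\int_{-1}^1e^{izt}\varphi(t)\,dt,\qquad \rho(z)=F(z)\overline{F(\bar z)}.$$

By Plancherel's theorem, the entire function $\rho$ is a probability density on the real line. Let $Z$ have this density, and put $\xi=Z+1$.

Plancherel and Cauchy–Schwarz give $\int|\rho(x+iy)|\,dx\le e^{2|y|}$. Hence $\Psi(z)=\int_{-\infty}^{-1}\rho(z+u)\,du$ satisfies the stated bound. It is entire by Vitali's theorem, applied to the truncated integrals. Plancherel also gives

$$(EZ^2)^{1/2}=\|\varphi'\|_2\le\|v'\|_2+2\eta(1+\beta/2). \tag{2}$$

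Now let $x\le-1$. The map $t\mapsto(1-t)/(1+t)$ takes the lower half-plane to the upper one. So $\varphi$ continues analytically to the lower half-plane, where

$$|\varphi(t)|=|v(t)|\exp\left(-\eta\arg\frac{1-t}{1+t}\right).$$

Since $e^{ixt}$ decays there, we can move the contour to the two rays $t=1+re^{-i\beta}$ and $t=-1-re^{i\beta}$, $r\ge0$. On both rays the argument above is at least $\pi-\beta$. Therefore

$$|F(x)|\le C_\beta e^{-(\pi-\beta)\eta}\int_0^\infty\big(r(2+r)\big)^\kappa e^{-|x|r\sin\beta}\,dr\le C_\beta e^{-(\pi-\beta)\eta}x^{-2}.$$

It follows that $E\xi_-^2\le C_\beta e^{-2(\pi-\beta)\eta}$. Choose $\eta=(L+C_\beta)/(2(\pi-\beta))$, with the constant large enough that this is at most $\beta^2f$.

We have $(1+\beta/2)/(\pi-\beta)\le(1+\beta)/\pi$. So for a suitable $K_\beta\ge2$, inequality (2) gives $E\xi^2\le d^2$. Finally, $d\ge1$, which gives the bound on $E\xi_-^2$. □

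### 4.2 An unbiased statistic

For $a>0$, let $\psi_a(y)=\Psi(y-a)+\Psi(-y-a)$. This function is even and entire, so $\psi_a(\sqrt z)$ is entire in $z$. Define real sequences $\hat\psi_a$ and $g_a$ by

$$e^z\psi_a(\sqrt z)=\sum_{x\ge0}\hat\psi_a(x)\frac{z^x}{x!},\qquad g_a(x)=\sum_{j<x}\hat\psi_a(j).$$

Our statistic is

$$\hat V(a)=k\,E(a+\xi)_+^2+\sum_ig_a(X_i).$$

Its first term is a known number. Since $g_a(0)=0$, the sum involves only the observed items. Let $V(a)=E\hat V(a)$.

**Lemma 8.** *Let $B=4\beta^{-1/2}\exp\big(\omega^2/(8(1-\beta))\big)$. Then $|\hat\psi_a(x)|\le B$ for all $x$, and for $0\le u\le s$,*

$$\Pr\{|\hat V(a)-V(a)|>u\}\le2\exp\left(-\frac{u^2}{8sB^2}\right).$$

*Proof.* We have $|\hat\psi_a(0)|\le2$. For $x\ge1$, apply Cauchy's formula on the circle $z=xe^{it}$. Put $y=|\mathrm{Im}\sqrt z|=\sqrt x\,|\sin(t/2)|$, so that $\mathrm{Re}\,z=x-2y^2$. Using $x!\le e\sqrt x\,(x/e)^x$, we get

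$$|\hat\psi_a(x)|\le\frac{e\sqrt x}{\pi}\int_{-\pi}^{\pi}e^{-2y^2+\omega y}\,dt .$$

The exponent is at most $\omega^2/(8(1-\beta))-2\beta y^2$, and $y^2\ge xt^2/\pi^2$. Evaluating the Gaussian integral gives the first claim.

Thus $g_a$ is $B$-Lipschitz. Let $X_i'$ be an independent copy of $X_i$. For $|t|\le1/B$, Jensen's inequality and symmetry give

$$Ee^{t(g_a(X_i)-Eg_a(X_i))}\le E\cosh\big(tB(X_i-X_i')\big)=e^{2\lambda_i(\cosh tB-1)}\le e^{2\lambda_it^2B^2}.$$

Multiply over $i$ and apply Markov's inequality with $t=\pm u/(4sB^2)$. □

### 4.3 Bounding the smoothing error

**Lemma 9.** *For all $a>0$ we have $V(a)\ge sW$. If $\Delta=a^2-\lambda_k>0$, then*

$$V(a)\le sW+k(\Delta+2ad+d^2)+6\beta^2sfd^2/\Delta .$$

*Proof.* For $X$ Poisson with mean $\lambda$, we have $\frac{d}{d\lambda}Eg_a(X)=E\hat\psi_a(X)=\psi_a(\sqrt\lambda)$. With $b=a+\xi$, this gives

$$Eg_a(X)=\int_0^\lambda\big(\Pr\{b\le\sqrt x\}+\Pr\{b\le-\sqrt x\}\big)\,dx .$$

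The first term integrates to $E(\lambda-b_+^2)_+$, and the second to a number in $[0,\lambda\Pr\{b<0\}]$. Hence

$$EH(b_+^2)\le V(a)\le E\big[H(b_+^2)+s\mathbf 1\{b<0\}\big].$$

The lower bound now follows from (1). For the upper bound, we bound the last bracket in two cases.

If $b\ge\sqrt{\lambda_k}$, we use that $H$ has slope at most $k$. The bracket is then at most $sW+k(\Delta+2a|\xi|+\xi^2)$.

If $b<\sqrt{\lambda_k}$, then $H(b_+^2)=sW+\sum_{i>k}(\lambda_i-b_+^2)_+$. For $i>k$ we have $\lambda_i\le a^2$, so

$$(\lambda_i-b_+^2)_+\le\lambda_i(1-b_+^2/a^2)\le2\lambda_i\xi_-/a .$$

Also $\mathbf 1\{b<0\}\le\xi_-/a$, and $\xi_->a-\sqrt{\lambda_k}\ge\Delta/(2a)$. So the bracket is at most $sW+3s\xi_-/a\le sW+6s\xi_-^2/\Delta$.

Taking expectations and using Lemma 7 completes the proof. □

### 4.4 The estimator

Set $\omega=2(1-\beta)\sqrt\Lambda$, take $d$ from Lemma 7, and let

$$\gamma=\frac{\epsilon}{1+11\beta},\qquad s=\frac{kd^2}{f\gamma^2},\qquad \tau_0=\frac{\beta d^2}{\gamma}=\frac{\beta\gamma sf}{k},\qquad r=2\sqrt{s/\delta}.$$

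Let $X_{(k)}$ be the $k$th largest count. Define $\hat V$ as the minimum of $\hat V(a)$ over all $a>0$ such that $a^2$ is a multiple of $\tau_0$ in the window $[X_{(k)}-r,\ X_{(k)}+r+2\tau_0]$.

**Lemma 10.** *If $\epsilon\le\beta$ and $\Lambda\ge C_\beta L$, then for every distribution, with probability at least $1-\delta/2$,*

$$W-\beta\gamma f\ \le\ \hat V/s\ \le\ W+(2+11\beta)\gamma\max(W,f). \tag{3}$$

*Proof.* Since $L\ge\ln2$, we may assume that $\Lambda$ is large in terms of $\beta$. We have $d\ge\Lambda^{-1/2}$ and $De^\Lambda/2\le k\le De^\Lambda$.

By Chebyshev's inequality, $\max_i|X_i-\lambda_i|\le r$ except with probability $s/r^2=\delta/4$. In that case $|X_{(k)}-\lambda_k|\le r$. The window then contains $[\lambda_k,\lambda_k+2\tau_0]$ and lies in the fixed interval $[\lambda_k-2r,\lambda_k+2r+2\tau_0]$. The number of multiples of $\tau_0$ in this interval is at most

$$\frac{4r}{\tau_0}+3=\frac{8}{\beta d}\sqrt{\frac{k}{f\delta}}+3\le e^{D+2\Lambda}.$$

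Apply Lemma 8 at each positive one, with $u=\beta\gamma sf$. Here $B^2=16\beta^{-1}e^{(1-\beta)\Lambda}$, so

$$\frac{u^2}{8sB^2}=\frac{\beta^2kfd^2}{8B^2}\ge\frac{\beta^3De^{\beta\Lambda-L}}{256\Lambda}\ge De^{\beta\Lambda/2}.$$

Except with further probability $\delta/4$, all these statistics are within $\beta\gamma sf$ of their expectations. The left inequality of (3) follows from Lemma 9.

For the right inequality, choose a grid point with $\tau_0\le a^2-\lambda_k\le2\tau_0$. Put $A=\sqrt{s\max(W,f)/k}$. Then $\lambda_k\le A^2$, $\tau_0\le\beta\gamma A^2$, $a\le(1+\beta\gamma)A$ and $d\le\gamma A$. Lemma 9 gives

$$V(a)-sW\le kA^2\big(2\beta\gamma+2\gamma(1+\beta\gamma)+\gamma^2+6\beta\gamma\big)\le(2+10\beta)\gamma kA^2 .$$

Adding the sampling error proves (3). □

Inequality (3) does not assume $W\ge f$. Solving it for $W$ gives a confidence interval that is valid for every distribution.

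*Proof of the upper bounds in Theorem 1.* If $W\ge f$, then (3) shows that $\hat V/((1+\gamma)s)$ has relative error at most $\epsilon$. By Section 2.2, under the hypotheses of Lemma 10 we have $m_{\rm wt}\le s+O(\sqrt{sD}+D)$, where

$$s=\frac{(1+11\beta)^2}{(1-\beta)^2}\cdot\frac{k\big((1+\beta)L/\pi+K_\beta/2\big)^2}{f\epsilon^2\Lambda}.$$

For (a), take $\beta=1/10$, and use this bound when $\Lambda\ge C_\beta L$ and Lemma 4 otherwise. For (b), note that $L\to\infty$ and $D/s\le D\Lambda/k\to0$. Take the limit with $\beta$ fixed, and then let $\beta\to0$. □

## 5 A matching lower bound

We give the items random Poisson means $(a+dU)^2$, with $U$ drawn from one of two priors. Under the first prior, much less than an $f$ fraction of the items have $U>0$. Under the second, much more than an $f$ fraction have $U=1-\beta$. We obtain the priors by duality, from an inequality that holds for every function of a count.

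In Sections 5.1 and 5.2, let $f\le c_\beta$, $M\ge8L$ and $a>0$, and redefine

$$d=\frac{L}{\pi\sqrt M},\qquad \sigma=1-\beta .$$

Note that $1/(\pi\sqrt M)\le d\le\sqrt M$. For a finite signed measure $\mu$ on $\mathbb R$, write

$$P_\mu(x)=\int p_{(a+du)^2}(x)\,\mu(\mathrm du).$$

Let $\mu_*$ be the probability measure with density $\frac32(1+|u|)^{-4}$. It satisfies $\int(1+u^2)\,\mathrm d\mu_*\le3$. Put $Q=P_{\mu_*}$, and let $\|\cdot\|$ be the norm of $L^2(Q)$. For a finitely supported real function $g$ on the nonnegative integers, define the entire function

$$\Phi_g(z)=\sum_xg(x)\,p_{(a+dz)^2}(x).$$

### 5.1 An inequality for functions of a count

**Lemma 11.** *For all complex $z$,*

$$|\Phi_g(z)|\le CM^2(1+|z|^2)\,e^{2d^2(\mathrm{Im}\,z)^2}\|g\|.$$

*Proof.* As a function of $r\ge0$, $\ln p_{r^2}(x)$ has its maximum at $\sqrt x$ and has second derivative $-2-2x/r^2$. Consequently $p_{r^2}(x)\le p_x(x)e^{-(r-\sqrt x)^2}$ for all $r\ge0$, and $p_{r^2}(x)\ge e^{-2}p_x(x)$ for $r\in[\sqrt x,\sqrt x+1]$.

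Integrating over the values of $u$ with $a+du$ in this interval gives

$$Q(x)\ge\frac{c\,p_x(x)}{d(1+1/d)^4(1+|\sqrt x-a|)^4}\ge\frac{c\,p_x(x)}{M^2(1+|\sqrt x-a|)^4}.$$

Since $1+|\sqrt x-a|\le(1+|r-a|)(1+|r-\sqrt x|)$, we obtain

$$p_{r^2}(x)\le CM^2(1+|r-a|)^4Q(x).$$

By Cauchy–Schwarz, $\sum_x|g(x)|p_{r^2}(x)\le CM(1+|r-a|)^2\|g\|$.

Now take $r=|a+dz|$. Then $|p_{(a+dz)^2}(x)|=e^{2d^2(\mathrm{Im}\,z)^2}p_{r^2}(x)$ and $|r-a|\le d|z|\le\sqrt M|z|$. The lemma follows. □

On the plane with the slits $(-\infty,0]$ and $[1,\infty)$ removed, define, using principal roots,

$$G(z)=\frac2\pi\int_0^z\frac{\sqrt{1-t}}{\sqrt t}\,\mathrm dt .$$

The function $G$ increases from 0 to 1 on $[0,1]$. The integrand is imaginary on both sides of the slits, so $\mathrm{Re}\,G$ has boundary value 0 on the left slit and 1 on the right slit.

In the upper half-plane the integrand is $-i+O(1/|t|)$ at infinity. The harmonic function $\mathrm{Re}\,G(z)-\frac2\pi\mathrm{Im}\,z$ is therefore $O(\ln(2+|z|))$ there, and it is nonnegative on the real axis. The Phragmén–Lindelöf principle and symmetry give

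$$\mathrm{Re}\,G(z)\ge\tfrac2\pi|\mathrm{Im}\,z| . \tag{4}$$

Define

$$\theta=\frac{1-G(\sigma)}4\in(0,1/4),\qquad R=4\theta^{-4},\qquad J=[-R,0].$$

These depend only on $\beta$. Let $N_0(g)$ and $N_1(g)$ be the suprema of $|\Phi_g(u)|/(1+u^2)$ over $J$ and over $\mathbb R$, respectively.

**Lemma 12.** *For every finitely supported $g$,*

$$f^{1-\theta}|\Phi_g(\sigma)|\le\tfrac14f^\theta\big(N_0(g)+fN_1(g)+M^2e^{-M/2}\|g\|\big).$$

*Proof.* Let $Y=\pi M/(2L)$. On the strip $|\mathrm{Im}\,z|<Y$ with the two slits removed, consider

$$\Xi(z)=\Phi_g(z)\exp\big(-LG(z)-\theta Lz^{1/4}-z^{1/4}\big).$$

We have $\mathrm{Re}\,z^{1/4}\ge|z|^{1/4}/\sqrt2$. Hence $|e^{-z^{1/4}}|\le C/(1+|z|^2)$. Also, $|e^{-\theta Lz^{1/4}}|$ is at most 1 everywhere and at most $f$ when $|z|\ge R$.

By Lemma 11 and (4), $\Xi$ is bounded. Its boundary values satisfy the following bounds.

- On $J$, we have $|\Xi|\le CN_0(g)$.
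- On $(-\infty,-R]$ and on $[1,\infty)$, we have $|\Xi|\le CfN_1(g)$.
- On the lines $|\mathrm{Im}\,z|=Y$, we have $2d^2Y^2=M/2$ and $L\,\mathrm{Re}\,G\ge M$. So $|\Xi|\le CM^2e^{-M/2}\|g\|$.

By the maximum principle for bounded analytic functions, $|\Xi(\sigma)|$ is at most the sum of these three bounds. On the other hand, $|\Xi(\sigma)|\ge e^{-1}f^{1-3\theta}|\Phi_g(\sigma)|$. This proves the claim with $Cf^{2\theta}$ in place of $\frac14f^\theta$, which suffices because $f\le c_\beta$. □

### 5.2 Two priors

**Lemma 13.** *There are probability measures $\mu_0,\mu_1$ on $\mathbb R$ such that*

1. $\mu_1(\{\sigma\})\ge f^{1-\theta}$;
2. $\int_{\mathbb R\setminus J}(1+u^2)\,\mathrm d\mu_0\le f^{1+\theta}$;
3. $\int_{u\ne0}(1+u^2)\,\mathrm d\mu_j\le f^\theta$ *for* $j=0,1$;
4. $\mathrm{Hel}^2(P_{\mu_0},P_{\mu_1})\le f^{-2}M^4e^{-M}$.

*Proof.* Embed the finitely supported functions $g$ in $C(J)\oplus C_0(\mathbb R)\oplus L^2(Q)$ by

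$$g\mapsto\left(\frac{\Phi_g}{1+u^2}\Big|_J,\ \frac{\Phi_g}{1+u^2},\ g\right).$$

By the Hahn–Banach theorem, the functional $g\mapsto f^{1-\theta}\Phi_g(\sigma)$ extends to the whole space with the bound of Lemma 12. The Riesz representation theorems then give signed measures $\nu_0$ on $J$ and $\nu_1$ on $\mathbb R$, and a function $\chi\in L^2(Q)$, with

$$\int(1+u^2)\,\mathrm d|\nu_0|\le\tfrac14f^\theta,\qquad\int(1+u^2)\,\mathrm d|\nu_1|\le\tfrac14f^{1+\theta},\qquad\|\chi\|\le M^2e^{-M/2},$$

such that, for $\nu=\nu_0+\nu_1$ and all $g$,

$$f^{1-\theta}\Phi_g(\sigma)=\int\Phi_g\,\mathrm d\nu+\sum_xg(x)\chi(x)Q(x).$$

Write $[u]$ for the unit mass at $u$. Taking $g$ to be the indicator of a point shows that $f^{1-\theta}P_{[\sigma]}-P_\nu=\chi Q$. Summing over $x$ gives

$$f^{1-\theta}-\nu(\mathbb R)=\bar\chi,\qquad\text{where }\bar\chi=\sum_x\chi(x)Q(x).$$

Here $|\bar\chi|\le\|\chi\|\le f^2$, because $M\ge8L$ and $L$ is large.

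Let $\nu=\nu^+-\nu^-$ be the Jordan decomposition, and put

$$\mu_1=f^{1-\theta}[\sigma]+\nu^-+f^2\mu_*+b[0],\qquad \mu_0=\nu^++(f^2+\bar\chi)\mu_*+b[0].$$

The two total masses are equal. Leaving out $b[0]$, each measure integrates $1+u^2$ to at most $f^{1-\theta}+\frac12f^\theta+6f^2\le f^\theta$. So some $b\ge0$ makes both of them probability measures, and properties 1 and 3 hold. The integral in property 2 is at most $\frac14f^{1+\theta}+6f^2\le f^{1+\theta}$.

Finally, $P_{\mu_1}-P_{\mu_0}=(\chi-\bar\chi)Q$ and $P_{\mu_1}\ge f^2Q$. Therefore

$$\mathrm{Hel}^2(P_{\mu_0},P_{\mu_1})\le\sum_x\frac{(P_{\mu_1}(x)-P_{\mu_0}(x))^2}{P_{\mu_1}(x)}\le f^{-2}\|\chi\|^2 .\qquad\square$$

### 5.3 From the priors to the number of samples

**Lemma 14.** *Let $f,\epsilon\le c_\beta$ and $M=(1+\beta)(\Lambda+8L)$. If $D\le kL^2/M$, then*

$$m_{\rm wt}>(1-\beta)(1-5\beta)^2\,\frac{\lfloor k/f\rfloor L^2}{\pi^2\epsilon^2M}.$$

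*Proof.* Put $n=\lfloor k/f\rfloor$, $\gamma=\epsilon/(1-5\beta)$, $a=d/\gamma$ and $\alpha=f^\theta/\beta$. By the choice of $c_\beta$, we may assume that $\gamma\le1/R$, that $\alpha\le1/540$, and that $D\le kL\le\beta n/2$. The claim is that $m_{\rm wt}>(1-\beta)na^2$. Suppose that some algorithm succeeds with $m\le(1-\beta)na^2$ samples.

*The two hypotheses.* Under hypothesis $j\in\{0,1\}$, draw $U_1,\dots,U_n$ independently from the measure $\mu_j$ of Lemma 13. Define

$$Z_i=(1+U_i^2)\mathbf 1\{U_i\ne0\},\qquad Z_i'=(1+U_i^2)\mathbf 1\{U_i\notin J\}.$$

Reset $U_i$ to 0 if $Z_i>\beta n/D$. Under hypothesis 0, also reset it if $Z_i'>\beta k/D$.

Before resetting, $nEZ_i\le\alpha\beta n$, and under hypothesis 0 also $nEZ_i'\le\alpha\beta k$. By Markov's inequality, each item is reset with probability at most $2\alpha D/n$. Under hypothesis 1, the value $\sigma$ is never reset.

From now on $U_i,Z_i,Z_i'$ denote the values after resetting. Let $\lambda_i=a^2(1+\gamma U_i)^2$, and draw independent Poisson counts with these means.

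*The top-k weights are separated.* A sum of independent $[0,1]$ variables with mean at most $\alpha D$ exceeds $D$ with probability at most $(e\alpha)^D\le\delta^3$. Applying this after rescaling shows that each of the first two statements below fails with probability at most $\delta^3$.

- Under either hypothesis, $\sum_iZ_i\le\beta n$.
- Under hypothesis 0, $\sum_iZ_i'\le\beta k$.
- Under hypothesis 1, at least $k$ items have $U_i=\sigma$.

The number of items in the third statement is binomial with mean at least $kf^{-\theta}/2$. So that statement fails with probability at most $\exp(-kf^{-\theta}/16)\le e^{-3kL}\le\delta^3$.

Assume that the statements hold. Since $|(1+\gamma U_i)^2-1|\le2\gamma Z_i$, the total $\sum_i\lambda_i$ lies in $(1\pm2\beta\gamma)na^2$. Let $W$ be the top-k weight of the distribution proportional to $(\lambda_i)$. It satisfies $W\ge k/n\ge f$. Items with $U_i\in J$ have $\lambda_i\le a^2$, because $\gamma\le1/R$. Hence

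$$W\le\frac kn\cdot\frac{1+2\beta\gamma}{1-2\beta\gamma}\ \text{ under hypothesis 0},\qquad W\ge\frac kn\cdot\frac{1+2\sigma\gamma}{1+2\beta\gamma}\ \text{ under hypothesis 1}.$$

The ratio of these bounds is $1+(2-8\beta)\gamma+O(\gamma^2)$. For $\epsilon\le c_\beta$, this exceeds $(1+\epsilon)/(1-\epsilon)$.

*The algorithm gives a test.* The total count is Poisson with mean at least $(1-\beta/2)na^2$, and $na^2\ge D/(2\pi^2f)$. So it is less than $m$ with probability at most $\exp(-\beta^2na^2/8)\le\delta^3$.

Otherwise, order the observations at random and give the first $m$ to the algorithm. Conditionally on the means and the total count, these are independent samples from the distribution above. A successful estimate identifies the hypothesis. We obtain a test whose error probabilities sum to at most $2(\delta+3\delta^3)\le2.06\,\delta$.

*No such test exists.* Under each hypothesis the $n$ counts are independent and identically distributed. Since $L$ is large, $M^4e^{-M}\le f^8e^{-\Lambda}$. Property 4 therefore gives

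$$\mathrm{Hel}^2(P_{\mu_0},P_{\mu_1})\le f^6D/k\le\alpha D/n .$$

Resetting changes each of the two laws by at most $4\alpha D/n$ in squared Hellinger distance. By the triangle inequality, the two laws of a single count are at squared distance at most $27\alpha D/n\le1$.

By Section 2.3, the error probabilities of any test sum to at least $\frac12e^{-54\alpha D}\ge\frac12\delta^{1/10}$. For $\delta\le1/10$ this exceeds $2.06\,\delta$, a contradiction. □

*Proof of the lower bounds in Theorem 1.* In (b), fix $\beta$. Then $M=(1+\beta+o(1))\Lambda$, and eventually $k/D=e^\Lambda-1\ge M/L^2$. Apply Lemma 14 and let $\beta\to0$.

For (a), take $\beta=1/10$, and let $f_0$ be the constant $c_\beta$ of Lemma 14. We may assume $f_0\le1/100$. First let $f,\epsilon\le f_0$. Lemma 5 supplies the term $D$. If $D\le kL^2/M$, then Lemma 14 supplies the other term. Otherwise the other term is $O(D)$.

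It remains to treat $f_0<f\le1/2$, where the claim is

$$m_{\rm wt}=\Omega\big(\epsilon^{-2}(k/(1+\Lambda)+D)\big).$$

For $k=1$ this is Lemma 5. For $k\ge2$, take any $I$ with $\overline W_{k-1}(I)\ge f_0$. Halve all its weights and add a new item of weight $1/2$. The resulting distribution $I'$ can be sampled using samples of $I$ and a fair coin, and

$$\overline W_k(I')=\tfrac12\big(1+\overline W_{k-1}(I)\big)\ge f .$$

An estimate of $\overline W_k(I')$ with relative error $\epsilon$ gives an estimate of $\overline W_{k-1}(I)$ with relative error at most $2\epsilon/f_0$. Therefore

$$m_{\rm wt}(k,f,\epsilon,\delta)\ge m_{\rm wt}(k-1,f_0,2\epsilon/f_0,\delta).$$

The previous case was proved for all relative errors up to $f_0$. It applies to the right side once $\epsilon_0\le f_0^2/2$, and gives the claim. □

## 6 Conclusion and future directions

For $f\le1/2$, $\delta\le1/10$ and small $\epsilon$, we determined the worst-case sample complexity of both basic top-k problems up to constant factors. Cross-validation measures the weight of a set that it has found, so its bias is governed by the harder set problem. An estimator that identifies no set can save a factor $\Theta(1+\Lambda/L)$, and no estimator can save more.

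The leading constant remains open when $L$ and $\Lambda$ are comparable, and when $f$ or $\epsilon$ is fixed. We did not optimize $\epsilon_0$ or the lower-order terms, and we did not study the cost of computing the coefficients $g_a$. Whether a smoothed threshold gives shorter intervals on Zipf-like traffic at practical sample sizes is a question for experiments.

## References

[AK26] A. Adibi and P. Krysta. Tight sample bounds for Rényi and min-entropy estimation. arXiv:2607.16966, 2026.

[CGK08] E. Cohen, N. Grossaug, and H. Kaplan. Processing top-k queries from samples. *Computer Networks*, 52(14), 2008.

[CL11] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39(2), 2011.

[CV19] A. Carpentier and N. Verzelen. Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.*, 47(1), 2019. arXiv:1703.00167.

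[DLMF] *NIST Digital Library of Mathematical Functions*, Chapter 33: Coulomb functions.

[FH25] R. Ferreira Pinto Jr. and N. Harms. Testing support size more efficiently than learning histograms. In *STOC*, 2025. arXiv:2410.18915.

[HJW18] Y. Han, J. Jiao, and T. Weissman. Local moment matching: A unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. In *COLT*, 2018.

[JP83] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 11(1), 1983.

[JVHW15] J. Jiao, K. Venkat, Y. Han, and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inform. Theory*, 61(5), 2015.

[KY15] P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.*, 44(4), 2015.

[LNS99] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113, 1999.

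[PW19] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

[RU00] R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *J. Risk*, 2(3), 2000.

[Tsy09] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[VV11] G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *STOC*, 2011.

[Wan26a] Q. Wang. Optimal min-entropy estimation with high probability. arXiv:2611.23116, 2026.

[Wan26b] Q. Wang. Optimal support size testing. arXiv:2610.18723, 2026.

[WY16] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory*, 62(6), 2016.
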